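# A Sign-Based Criss-Cross Rule with Polynomially Many Pivots for $P_*(\kappa)$ Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a deterministic criss-cross rule for $P_*(\kappa)$ horizontal linear complementarity problems that reads only the signs of the dictionaries it visits. On every such problem of order $n$, it finds an exact solution or a certificate of infeasibility within $(1+o(1))n^4$ admissible pivots. For rational data of encoding length $L$, it also needs at most $n(L+2)$ pivots. Neither bound depends on $\kappa$, and degeneracy is allowed. In the $P$-matrix case, $(1+o(1))n^3$ full-Newton steps from complementary points suffice, with only the signs of the resulting points being read. Hence the sink of a realizable unique sink orientation can be found with $O(n^3)$ vertex evaluations. The criss-cross rule selects its pivots in polynomial space. We do not show that it can select them in polynomial time.

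**Keywords** Horizontal linear complementarity problem · Criss-cross method · Full-Newton step · Unique sink orientation · Complexity analysis

## 1 Introduction

Kojima et al. [1] introduced the $P_*(\kappa)$ linear complementarity problem (LCP) and solved it by an interior-point method whose iteration bound is linear in $\kappa$. Kheirfam [2] extended the full-Newton step infeasible method of Roos [3] to the horizontal problem (HLCP). His method takes $O((1+\kappa)^2n\log(1/\epsilon))$ main iterations to reach relative accuracy $\epsilon$, provided that the starting point dominates a solution. De Klerk and E.-Nagy [4] showed that $\kappa$ can be exponential in $n$. E.-Nagy and Végh [5] replaced $\kappa$ by its best value under rescaling, which can still be exponential in the encoding length $L$. Ma, Végh and Vladu [6] reduced the dependence to $\sqrt{1+\kappa}$. Whether the whole class can be solved in polynomial time is open.

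Pivot methods need neither $\kappa$ nor a dominating starting point. The criss-cross method [7, 8] solves every $P_*(\kappa)$-LCP using only the signs in its dictionaries, but it can take exponentially many pivots [9]. So can a random choice of pivots [10]. Short sequences of admissible pivots are known to exist for linear optimization and for nondegenerate solvable LCPs [11, 12], but they are constructed from a known answer. The search for a polynomial criss-cross rule is discussed in [13].

For $P$-matrices, the signs of the basic solutions define a unique sink orientation of the cube [14], and such orientations are called realizable. Szabó and Welzl [15] find the sink of any unique sink orientation with $O(1.61^n)$ vertex evaluations. In this model only evaluations are counted, and all other computation is free. Weber and Widmer [16] asked whether realizability makes the sink easier to find, and showed that it does for one special family. To our knowledge, no polynomial bound has been published for all realizable orientations.

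The aim of this paper is to remove $\kappa$, $\epsilon$ and the size of the solution from the number of steps. Put

$$H_n:=n(n+1)\big(n+\lceil\log_2 33n\rceil\big)=(1+o(1))n^3 .$$

Let $\Lambda:=\min\{L,H_n\}$ for rational data, and $\Lambda:=H_n$ otherwise. We prove the following.

* A sign-based criss-cross rule solves every $P_*(\kappa)$-HLCP, or proves it infeasible, within $n(\Lambda+2)$ admissible pivots.
* In the $P$-matrix case, $\Lambda+3$ full-Newton steps from complementary points suffice. Each such step is one vertex evaluation.
* For each $n$, one algebraic computation tree of depth $O(n^6)$ solves all $P_*(\kappa)$-HLCPs of order $n$.

These results fall short of a polynomial-time algorithm. They bound every operation performed on the data, but the rule also searches an exponentially large family of sign patterns, which depends only on $n$.

Three known ideas enter the proof. The first is the halving method of learning theory [17], used with small certificates of inconsistency as in [18]. Related halving arguments give shallow decision trees [19] and query-efficient fixed-point algorithms [20]. The second is the counting of sign patterns, applied to $P$-matrix LCPs by Foniok et al. [21]. The third is the comparison of two almost terminal dictionaries from the finiteness proofs in [7, 8]. Our main step, Lemma 3.1, joins them. It shows that at most $n$ admissible pivots lead either to the answer or to a dictionary that eliminates half of the remaining candidates.

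The paper is organized as follows. Section 2 collects the properties of bases and pivots. Section 3 describes the method. Section 4 contains its analysis, a lower bound and the main theorems. Section 5 concludes.

## 2 Full-Newton Steps and Admissible Pivots

We write $[n]=\{1,\dots,n\}$, and $xs$ for the componentwise product of two vectors.

### 2.1 The $P_*(\kappa)$-HLCP and Its Bases

Let $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. We consider the problem

$$\text{(P)}\qquad Qx+Rs=q,\qquad xs=0,\qquad (x,s)\ge0 .$$

For $\kappa\ge0$, we call $(Q,R)$ a $P_*(\kappa)$-pair if

$$Qu+Rv=0\quad\text{implies}\quad u^Tv\ge-4\kappa\sum_{i:\,u_iv_i>0}u_iv_i .$$

It is a $P$-pair if every nonzero $(u,v)$ with $Qu+Rv=0$ has $u_iv_i>0$ for some $i$. By compactness, every $P$-pair is a $P_*(\kappa)$-pair for some $\kappa$.

For $I\subseteq[n]$, put $(y_i,t_i)=(x_i,s_i)$ if $i\in I$, and $(y_i,t_i)=(s_i,x_i)$ otherwise. We call $I$ a *basis* if the columns of $(Q,R)$ belonging to $y$ are linearly independent. The equations of (P) are then equivalent to a *dictionary*

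$$y=b+At. \tag{1}$$

Its *basic solution* is $y=b$, $t=0$.

For a $P_*(\kappa)$-pair, each $A$ in (1) is a $P_*(\kappa)$-matrix, since $x_is_i=y_it_i$. Every $P_*(\kappa)$-matrix is sufficient [1, 22], which means that for all $t,\lambda\in\mathbb R^n$,

$$t\,(At)\le0\ \Rightarrow\ t\,(At)=0,\qquad \lambda\,(A^T\lambda)\le0\ \Rightarrow\ \lambda\,(A^T\lambda)=0. \tag{2}$$

Throughout this section, $(Q,R)$ is a $P_*(\kappa)$-pair.

**Lemma 2.1** *A basis can be found with $n$ nonsingularity tests.*

*Proof* If $(Q-R)u=0$, the definition with $v=-u$ gives $-\|u\|^2\ge0$. So $Q-R$ is nonsingular. The determinant is linear in each column. Hence, for $i=1,\dots,n$ in turn, the column $Q_i-R_i$ can be replaced by $Q_i$, or else by $R_i$, so that the matrix stays nonsingular. □

After exchanging the names of $x_i$ and $s_i$ for the indices in this basis, $\emptyset$ is a basis. We write its dictionary as $s=p+Mx$ and call $(M,p)$ the *normal form* of (P).

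### 2.2 The Full-Newton Step from a Complementary Point

The Newton system for the equations in (P) is

$$Q\Delta x+R\Delta s=q-Qx-Rs,\qquad s\Delta x+x\Delta s=-xs. \tag{3}$$

This is the feasibility step of [2] with $\theta=1$. Let $I$ be a basis, and start from the complementary point $y=(1,\dots,1)^T$, $t=0$. The second equation of (3) becomes $\Delta t=0$. The full step therefore lands on the basic solution of $I$. We put

$$O(I):=\{i: b_i<0\}.$$

For a $P$-pair, every set $I$ is a basis, because a nonzero kernel vector with $t=0$ would have no positive product. So no renaming is needed in this case. Taking $t=e_r$ shows that $a_{rr}>0$ in every dictionary. If no $b_i$ ever vanishes, the map $O$ is the outmap of the realizable unique sink orientation of [14].

### 2.3 Admissible Pivots and Their Properties

Let $I$ be a basis and let $b_r<0$. The *admissible pivots* in row $r$ are:

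* the *diagonal pivot* to $I\triangle\{r\}$, if $a_{rr}>0$;
* the *exchange pivot* to $I\triangle\{r,k\}$, if $a_{rr}=0$ and $a_{rk}>0$.

A pivot is *within* $J\subseteq[n]$ if it changes only indices in $J$. A basis is *$J$-terminal* if one of the following holds:

(a) $b_i\ge0$ for all $i\in J$;

(b) some $r\in J$ has $b_r<0$ and $a_{rk}\le0$ for all $k\in J$.

An $[n]$-terminal basis is called *terminal*. In case (a), its basic solution solves (P). In case (b), row $r$ proves that $Qx+Rs=q$ has no nonnegative solution.

The next two lemmas are the usual ingredients of the finiteness proof for the criss-cross method [7, 8]. We prove them in the form needed here.

**Lemma 2.2** *Every admissible pivot leads to a basis. A basis that is not $J$-terminal has an admissible pivot within $J$.*

*Proof* The set $I\triangle K$ is a basis exactly when the principal submatrix $A_{KK}$ is nonsingular. This settles diagonal pivots.

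Let $a_{rr}=0<a_{rk}$, and take $\lambda=e_r-\delta e_k$ with $\delta>0$ small. The entries $r$ and $k$ of $\lambda(A^T\lambda)$ are $-\delta a_{kr}$ and $-\delta(a_{rk}-\delta a_{kk})<0$, and all others vanish. By (2), $a_{kr}<0$. So the principal minor on $\{r,k\}$ equals $-a_{rk}a_{kr}>0$.

Now suppose that $I$ is not $J$-terminal. Then there are $r,k\in J$ with $b_r<0$ and $a_{rk}>0$. Taking $t=e_r$ in (2) gives $a_{rr}\ge0$. Thus the diagonal pivot on $r$ or the exchange pivot on $\{r,k\}$ is admissible. □

**Lemma 2.3** *Let $I,I'$ be bases with $j\in I\triangle I'\subseteq J$. If both are $(J\setminus\{j\})$-terminal, then at least one is $J$-terminal.*

*Proof* Put $K=J\setminus\{j\}$ and $D=I\triangle I'$, and suppose that neither basis is $J$-terminal. Each is then of one of two types:

(a′) $b_i\ge0$ for $i\in K$, and $b_j<0$;

(b′) some $r\in K$ has $b_r<0$, $a_{rk}\le0$ for $k\in K$, and $a_{rj}>0$.

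We use primes for the dictionary of $I'$. In the variables of $I$, the basic solution of $I'$ is

$$(y_i,t_i)=(0,b_i')\quad(i\in D),\qquad (y_i,t_i)=(b_i',0)\quad(i\notin D). \tag{4}$$

Suppose both bases are of type (a′). For the vector $t$ in (4), the product $t_i(At)_i$ equals $-b_ib_i'$ on $D$ and vanishes elsewhere. All these products are nonpositive, and the $j$th is negative. This contradicts (2).

Suppose the types differ, say $I$ is of type (b′). Substituting (4) into row $r$ gives

$$y_r=b_r+\sum_{i\in D}a_{ri}b_i'<0 .$$

But $y_r$ equals $0$ or $b_r'$, and $b'_r\ge0$ because $r\in K$. This is a contradiction.

Finally, suppose both are of type (b′), with rows $r$ and $r'$. The linear form

$$\psi=\Big(y_r-\sum_k a_{rk}t_k\Big)+\Big(y'_{r'}-\sum_k a'_{r'k}t'_k\Big)$$

vanishes whenever $Qx+Rs=0$. Hence $\psi=\lambda^T(y-At)$ for some $\lambda$. The product of the coefficients of $y_i$ and $t_i$ in $\psi$ is $-\lambda_i(A^T\lambda)_i$.

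For $i\in K$, both coefficients are nonnegative. For $i\notin J$, the coefficient of $y_i=y'_i$ is zero. For $i=j$, the coefficients are $-a'_{r'j}$ and $-a_{rj}$, and both are negative. So $\lambda(A^T\lambda)$ is nonpositive and nonzero, contradicting (2). □

## 3 A Criss-Cross Method Guided by Signs

The method keeps a family of candidates for the sign structure of (P) and moves according to their weighted majority.

### 3.1 Sign Tables

The *label* of $I\subseteq[n]$ is the sign pattern of $(b,A)$ if $I$ is a basis, and the symbol $\bot$ otherwise. The *table* of a problem is the map that assigns to each $I$ its label.

A label determines whether $I$ is a basis, which pivots are admissible, and for which $J$ the basis is $J$-terminal. The conclusions of Lemmas 2.2 and 2.3 are therefore properties of the table. We call a table *regular* if it has these properties and $\emptyset$ is a basis.

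Let $\mathcal T_n$ be the set of regular tables of systems $s=p+Mx$ with real $M,p$ of order $n$. By Sect. 2, it contains the table of the normal form of every $P_*(\kappa)$-HLCP of order $n$.

For a $P$-pair, all admissible pivots are diagonal and case (b) never occurs. The set $O(I)$ then carries all the information just listed. We call it the *reduced label*, and we call $O$ the *reduced table*. The rest of this section and Sect. 4.1 apply without change to reduced tables of $P$-pairs.

### 3.2 An Iteration of the Algorithm

Let $\mathcal F$ be a nonempty family of regular tables with positive weights $w(T)$, and let $w(\mathcal F)$ be their total weight.

We call $I$ *settled* if tables of total weight greater than $w(\mathcal F)/2$ give it the same label. That label is the *majority label* of $I$. Two subfamilies of more than half the weight intersect, so

$$\text{the majority labels of any two settled sets occur together in a table of }\mathcal F. \tag{5}$$

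A *majority path* is a sequence $I_0,\dots,I_m$ such that, for each $i<m$, the set $I_i$ is settled and $I_{i+1}$ results from a pivot that is admissible for its majority label.

The majority labels need not form a table of any problem, and they may be undefined on most sets. Nevertheless, (5) yields a short path.

**Lemma 3.1** *Let $J\subseteq[n]$, and let $I$ be settled with majority label different from $\bot$. There is a majority path from $I$, with at most $|J|$ pivots, all within $J$, whose last set either is unsettled or has a $J$-terminal majority label.*

*Proof* We use induction on $|J|$. If the majority label of $I$ is $J$-terminal, take the path without pivots. This covers $J=\emptyset$.

Otherwise, since this label occurs in a regular table, it admits a pivot within $J$. Let $I'$ be the result, and choose $j\in I\triangle I'$. If $I'$ is unsettled, we are done. If it is settled, (5) and regularity show that its majority label is not $\bot$.

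Apply the induction hypothesis with $J\setminus\{j\}$ to both $I$ and $I'$. Let $E$ and $E'$ be the last sets of the two paths. Each is reached from $I$ by a majority path with at most $|J|$ pivots within $J$. If either is unsettled, we are done.

Otherwise both have $(J\setminus\{j\})$-terminal majority labels. By (5), these labels occur in one regular table. Neither of the two inductive paths changes $j$ or an index outside $J$, so $j\in E\triangle E'\subseteq J$. By the property in Lemma 2.3, one of the two labels is $J$-terminal. □

When $\mathcal F$ has one member, the lemma says that a terminal basis lies within $n$ admissible pivots of any basis, as in [11, 12]. For a larger family, it supplies a useful path without knowledge of the answer.

### 3.3 Generic Algorithms

Both algorithms start with a weighted family $\mathcal F_0$ of regular tables that contains the table $T^*$ of the given problem. When several paths satisfy Lemma 3.1, they take the lexicographically first.

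**Algorithm 1: A sign-based criss-cross method.**

    I := ∅; read the label of I;
    while the label of I is not terminal do
        F := the tables of F₀ that agree with all labels read so far;
        take the path from I given by Lemma 3.1 with J = [n];
        repeat
            perform the next pivot of the path, and update I;
            read the label of I;
        until this label is terminal or is not a majority label of I;
    endwhile

The second algorithm may move to an arbitrary set. For a $P$-pair, reading a reduced label costs one full-Newton step (3).

**Algorithm 2: A sign-based method with jumps.**

    I := ∅; read the label of I;
    while the label of I is not terminal do
        F := the tables of F₀ that agree with all labels read so far;
        I := the last set of the path from ∅ given by Lemma 3.1 with J = [n];
        read the label of I;
    endwhile

One pass through the while loop is called a *main iteration*.

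## 4 Analysis of the Method

We first bound the number of steps in terms of the weights. We then count the tables and choose the weights.

### 4.1 Effect of a Main Iteration

**Lemma 4.1** *Let $\eta=\log_2\big(w(\mathcal F_0)/w(T^*)\big)$. Algorithm 1 performs only admissible pivots and reaches a terminal basis after at most $n(\eta+1)$ of them. Algorithm 2 finds a terminal basis after reading at most $\eta+2$ labels.*

*Proof* The table $T^*$ always belongs to $\mathcal F$. Every set whose label was read before the current main iteration is settled, and its majority label is the true one. Hence Lemma 3.1 applies.

In Algorithm 1, the starting label is not terminal, so the path has at least one pivot. A pivot is performed only from a set whose true label is its majority label. It is therefore admissible for the given problem.

The last set of the path is unsettled or has a terminal majority label. Its true label is thus terminal or is not a majority label. Consequently, the inner loop stops after at most $n$ pivots.

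In either algorithm, every main iteration except the last ends by reading a label that is not a majority label. The tables with that label have weight at most $w(\mathcal F)/2$. After $h$ such iterations, $w(T^*)\le2^{-h}w(\mathcal F_0)$, so $h\le\eta$. There are thus at most $\eta+1$ main iterations, and both bounds follow. □

### 4.2 Upper Bound for the Number of Tables

We use the following form of Warren's theorem, in which zero counts as a sign.

**Lemma 4.2** (Warren [23]; see [24]) *Let $m\ge\ell$. A list of $m$ real polynomials of degree at most $d$ in $\ell$ variables takes at most $(8edm/\ell)^\ell$ sign vectors in $\{-,0,+\}^m$.*

**Lemma 4.3** $|\mathcal T_n|\le2^{H_n}$.

*Proof* Regard the $\ell=n(n+1)$ entries of $(M,p)$ as variables. By Cramer's rule, the label of $I$ is determined by the signs of $\ell+1$ determinants: one common denominator, and one numerator for each entry of $(b,A)$. Each has degree at most $n$.

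The table is thus determined by the signs of $m=2^n(\ell+1)\le\frac32\,2^n\ell$ polynomials. By Lemma 4.2,

$$|\mathcal T_n|\le(12e\,n2^n)^\ell\le(33n\,2^n)^\ell\le 2^{H_n}. \qquad\square$$

### 4.3 Fixing the Weights

Fix a standard prefix-free binary encoding of rational triples $(Q,R,q)$, and let $L$ denote its length. The procedure in Lemma 2.1 assigns a normal form, and hence a table, to each triple with $Q-R$ nonsingular.

For $T\in\mathcal T_n$, let $h(T)$ be the minimum of $H_n$ and the lengths of all rational triples with table $T$. We take

$$\mathcal F_0=\mathcal T_n,\qquad w(T)=2^{-h(T)}.$$

The tables with $h(T)=H_n$ have total weight at most $1$, by Lemma 4.3. The others have total weight at most $1$, by Kraft's inequality. Therefore

$$w(\mathcal F_0)\le2,\qquad w(T^*)\ge2^{-\Lambda},\qquad \eta\le\Lambda+1. \tag{6}$$

These choices depend only on $n$. In particular, the rule needs neither $\kappa$ nor $L$.

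**Lemma 4.4** *With these weights, the next pivot of Algorithm 1 can be computed from the sets and labels seen so far in space polynomial in $n$.*

*Proof* We use a consequence of Renegar's algorithm [25], stated by Koiran and Perifel [26]. The realizable sign vectors of $m$ integer polynomials of degree at most $d$ in $\ell$ variables, with coefficients of at most $\beta$ bits, can be listed in work space polynomial in $\ell$, $\log(md)$ and $\log\beta$.

The list of polynomials in Lemma 4.3 has length $2^{\mathrm{poly}(n)}$. It can be written out in polynomial work space by expanding the determinants. A fixed number of such procedures can be composed in polynomial space, by recomputing each intermediate bit when it is needed. So any label of any real system's table is accessible in polynomial space.

Repeated and irregular tables are detected by running through pairs of tables and through the sets $I,I',J$. The number $h(T)$ is found by trying all encodings of length at most $H_n$. By Lemma 4.1 and (6), the history has polynomial length. We can therefore compute the weight of each label in $\mathcal F$ and test all sequences of at most $n$ pivots, still in polynomial space. □

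### 4.4 A Lower Bound

We next show that the pivot bound in Lemma 4.1 is, in general, within a factor $O(\log n)$ of the best possible. For $k\in[n]$, define

$$\mathcal I_k=\{I\subseteq[n]:\ I\cap[k-1]\text{ consists of the odd numbers below }k,\ \text{ and } k\in I\iff k\text{ is even}\}.$$

**Lemma 4.5** *There are a unit lower triangular matrix $M$ and a vector $p$ such that, for all $k\in[n]$ and $I\in\mathcal I_k$,*

$$O(I)=\begin{cases}\{i\ge k: i\notin I\},&k\text{ odd},\\ \{i\ge k: i\in I\},&k\text{ even}.\end{cases}$$

*Proof* At the basic solution of $I$, put $u_i(I)=p_i+\sum_{j<i}m_{ij}x_j$. Since $s_i=u_i+x_i$, the $i$th basic variable equals $-u_i$ if $i\in I$, and $u_i$ otherwise. Also, $u_i(I)$ depends only on $I\cap[i-1]$.

Let $K_i=7^{n-i}$. We choose the rows in order so that

$$u_i(I)=(-1)^iK_i\quad(I\in\mathcal I_i),\qquad |u_i(I)-(-1)^k|\le\tfrac12\quad(I\in\mathcal I_k,\ k<i). \tag{7}$$

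Suppose that (7) holds for the rows before row $i$. Put $g_k=(-1)^k$ for $k<i$, and $g_i=(-1)^iK_i$. Define $p_i=g_1$ and, for $j<i$,

$$K_j\,m_{ij}=\begin{cases}g_{\min\{j+2,\,i\}}-g_j,&j\text{ odd},\\ g_{j+1}-g_j,&j\text{ even}.\end{cases}$$

Let $I\in\mathcal I_k$ with $k\le i$. For $j\le\min\{k,i-1\}$, the set $I\cap[j-1]$ is the same as for members of $\mathcal I_j$, so $u_j=(-1)^jK_j$. Among these indices, $x_j=K_j$ for odd $j<k$, and $x_k=-K_k$ if $k$ is even and $k<i$. The other $x_j$ vanish. Hence $p_i$ and the corresponding terms of $u_i$ telescope to $g_k$.

If $k=i$, no terms remain. Otherwise the remaining terms have $k<j<i$, and they satisfy $|x_j|\le\frac32$ and $|m_{ij}|\le2K_i/K_j$. Their sum has absolute value at most $3\sum_{a\ge1}7^{-a}=\frac12$. This proves (7).

Now let $I\in\mathcal I_k$. For $i<k$, the $i$th basic variable equals $K_i>0$. For $i\ge k$, the sign of $u_i$ is $(-1)^k$. The formula for $O(I)$ follows. □

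A unit triangular matrix defines a $P$-pair, as the first nonzero coordinate of any vector shows.

**Theorem 4.1** *Consider the $n!$ problems obtained by permuting the indices of the problem in Lemma 4.5. Every deterministic rule that starts at $\emptyset$, uses admissible pivots and reads only reduced labels needs at least $n(n+1)/2$ pivots on one of them.*

*Proof* We answer the rule as follows. Initially $U=S=[n]$, and the reported label is always $S$. When the rule pivots on $r\in S$, remove $r$ from $S$. If $S$ becomes empty, give $r$ the least unused rank in $[n]$, remove it from $U$, and reset $S:=U$.

This produces $n$ rounds, with $n,n-1,\dots,1$ pivots. Number the indices by their ranks. Before each pivot of round $k$, every index $j<k$ has been pivoted on $j$ times, and the index $k$ has been pivoted on $k-1$ times. So the current set belongs to $\mathcal I_k$.

By Lemma 4.5, its reduced label consists of the indices $i\ge k$ not yet used in this round. This is exactly $S$. All answers are therefore correct for one of the $n!$ problems. □

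For this family with equal weights, Lemma 4.1 gives $n(1+\log_2n!)=O(n^2\log n)$ pivots.

### 4.5 Iteration Bound

We can now state the main result.

**Theorem 4.2** *Let $(Q,R)$ be a $P_*(\kappa)$-pair for some $\kappa\ge0$, and let $q\in\mathbb R^n$. Run Algorithm 1 on the normal form of* (P)*, with the weights of Sect. 4.3. After at most*

$$n(\Lambda+2)\le(1+o(1))\,n^4$$

*admissible pivots, it finds an exact solution of* (P) *or a dictionary row proving infeasibility. It reads only the signs of the dictionaries that it visits, and it selects each pivot in space polynomial in $n$.*

*Proof* By Lemmas 2.1–2.3, the table of the normal form belongs to $\mathcal T_n$. The claims follow from Lemma 4.1, (6) and Lemma 4.4. □

**Theorem 4.3** *Let $(Q,R)$ be a $P$-pair. Deterministic rules that read only the sets $O(I)$ solve* (P)

1. *with at most $\Lambda+3$ full-Newton steps from complementary points, or*
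2. *with at most $n(\Lambda+2)$ admissible diagonal pivots.*

*In particular, the sink of a realizable unique sink orientation of the $n$-cube can be found with $H_n+3$ vertex evaluations.*

*Proof* Let $\mathcal F_0$ be the family of reduced tables of all problems of order $n$ with a $P$-pair. Each is determined by a member of $\mathcal T_n$, so $|\mathcal F_0|\le2^{H_n}$. Define weights as in Sect. 4.3, using rational problems with a $P$-pair and their reduced tables. Then (6) holds again. Apply Lemma 4.1 to Algorithm 2 and to Algorithm 1. □

Recall that an algebraic computation tree performs arithmetic operations on real inputs and branches on signs. Its depth counts both.

**Corollary 4.1** *For every $n$, there is an algebraic computation tree of depth $O(n^6)$ that solves, or proves infeasible, every $P_*(\kappa)$-HLCP of order $n$, for all $\kappa\ge0$. If $\mathrm P=\mathrm{PSPACE}$, a single algorithm does this for all $n$ with a number of arithmetic and Boolean operations polynomial in $n$.*

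*Proof* Computing the normal form takes $O(n^4)$ operations. Each of the $O(n^4)$ pivots takes $O(n^2)$ operations and sign tests. The choice of a pivot depends only on earlier signs, so it can be built into the tree. By Lemma 4.4, this choice is computable in polynomial time if $\mathrm P=\mathrm{PSPACE}$. □

## 5 Conclusions

We have shown that polynomially many admissible pivots, chosen from sign information alone, solve every $P_*(\kappa)$-HLCP or prove it infeasible. The bound involves neither the handicap nor an accuracy parameter nor the size of a solution. Consequently, no superpolynomial lower bound holds for sign-based criss-cross rules with memory, for sink finding in realizable orientations, or for algebraic computation trees on this class.

The proof uses the data only through Lemmas 2.2 and 2.3 and the number of sign tables. It gives no way to compute majority paths efficiently, so polynomial-time solvability remains open. It also remains to determine the optimal number of pivots for deterministic rules that read only reduced labels. By Theorems 4.1 and 4.3, this number lies between $n(n+1)/2$ and $(1+o(1))n^4$.
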